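# A Short Proof of the Sample Complexity Guarantees of Mean-Field Track-and-Stop

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit best arm identification in Multi-Agent Multi-Armed Bandits (MAMABs). The main theorem of Vannella, Proutiere and Jeong (2023) asserts that their algorithm, MF-TaS, is δ-PAC and uses asymptotically at most $T^{\rm MF}_\theta\log(1/\delta)$ samples, almost surely and in expectation. We derive both sample complexity bounds, exactly as stated, from one pathwise inequality. The δ-PAC claim is false as printed: a factor 2 is missing, and the tracking rule can synchronize the agents. After repairing these defects, our argument proves all three claims for every factor graph and every instance, with the constant $2T^{\rm MF}_\theta$. We show that neither repair can be avoided. The proof takes about a page, and its only probabilistic inequalities are the Gaussian tail bound, Hoeffding's inequality and the union bound.

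## 1. Introduction

In fixed-confidence best arm identification, a learner samples until it can name the best arm with error probability at most δ. Track-and-Stop (TaS) algorithms (Garivier & Kaufmann, 2016) estimate the instance, compute an optimal allocation for the estimate, and track it. Much of their analysis deals with this moving target.

Vannella et al. (2023), hereafter VPJ, adapt TaS to MAMABs through a Mean Field (MF) approximation. Their Theorem 6.1 states that MF-TaS is δ-PAC and that, for every θ and with $\ell(\delta)=\log(1/\delta)$,

$$
\limsup_{\delta\to0}\frac{\tau}{\ell(\delta)}\le T^{\rm MF}_\theta\quad\mathbb P_\theta\text{-a.s.},\qquad
\limsup_{\delta\to0}\frac{\mathbb E_\theta[\tau]}{\ell(\delta)}\le T^{\rm MF}_\theta. \tag{1}
$$

Our starting point is that the MF allocation depends on the instance only through its best action. The target therefore stops moving after a random time of finite mean.

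**Contributions.**

*1) A short proof.* We prove (1) for MF-TaS as printed. For a repaired version, the same proof also gives the δ-PAC property, with $\ell(\delta)=2\log(1/\delta)$ (Theorem 6.1). It needs no continuity or uniqueness of the optimal allocation, no tracking lemma and no martingale inequality. The almost sure and expected bounds come from the same line.

*2) Necessity of the repairs.* No algorithm satisfies all three printed claims. Moreover, the printed sampling rule can force order $\log^2(1/\delta)$ samples under every δ-PAC stopping rule (Proposition 6.2). These negative results are not used in the proof of Theorem 6.1.

## 2. Related Work

The only proof of the theorem that we know of is VPJ's, which follows Garivier & Kaufmann (2016). It assumes a unique optimal allocation and uses Berge's theorem (their App. B.2), five results on the sampling rule (App. C), and separate arguments for the two bounds (App. D). Correctness is delegated to the thresholds of Kaufmann & Koolen (2021). We use none of these results.

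The closest antecedent of our argument is Chernoff (1959). For finitely many hypotheses, he draws experiments at random from a plug-in design and controls the last time the estimate is wrong. Integrable convergence times were used for best arm identification by Qin et al. (2017); see also Lattimore & Szepesvári (2020, Ch. 33). In those bandit analyses the optimal allocation varies with the means, and correctness requires a separate deviation result. Here the allocation freezes, and one union bound gives both correctness and convergence.

Poiani et al. (2026) avoid proving convergence of the allocation by summing information along the trajectory. Their analysis of TaS assumes bounded means and relies on tracking and time-uniform concentration results. Finally, realizing a product allocation by independent draws at the nodes of a graph, as we do, appears in Rizk et al. (2021).

## 3. Problem Setting

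**Model and reward structure.** Each of $N$ agents has $K\ge2$ actions, and $\mathcal A$ is the set of $K^N$ global actions. Nonempty groups $\mathcal S_1,\dots,\mathcal S_\rho$ cover the agents, and $a_e$ is the restriction of $a$ to $\mathcal S_e$. We say that $a$ *contains* the group actions $j=(e,a_e)$, $e\in[\rho]$. There are $\tilde A$ group actions in total.

Playing $a$ reveals an independent $\mathcal N(\theta_j,1)$ reward for each $j$ it contains. The mean reward $\theta(a)=\sum_e\theta_{e,a_e}$ is assumed to have a unique maximizer $a^\star$. Put $\Delta(a)=\theta(a^\star)-\theta(a)$ and $\Delta_{\min}=\min_{a\ne a^\star}\Delta(a)$.

**Best arm identification.** An algorithm samples adaptively, possibly at random, stops at time τ and returns $\hat a_\tau$. It is δ-PAC if, for every θ, τ is almost surely finite and $\mathbb P_\theta(\hat a_\tau\ne a^\star)\le\delta$.

**Notations.** The vector $N_t=(N_{t,j})_j$ counts the samples of each group action in the first $t$ rounds. For $x\in[0,\infty)^{\tilde A}$, with $1/0=\infty$, define

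$$
\sigma^2_{a,b}(x)=\sum_{e:\,a_e\ne b_e}\Big(\frac1{x_{e,a_e}}+\frac1{x_{e,b_e}}\Big),\qquad V_b(x)=\max_{a\ne b}\sigma^2_{a,b}(x).
$$

It is immediate that, for $c>0$,

$$
x\ge cy\ \text{ coordinatewise}\quad\Longrightarrow\quad V_b(x)\le V_b(y)/c. \tag{2}
$$

## 4. Sample Complexity Lower Bound

Let $\tilde\Lambda$ be the set of group marginals of probability distributions on $\mathcal A$, and let kl be the Bernoulli relative entropy. The following is VPJ's Theorem 4.1. We need it only for the negative results, and give a short proof in App. A.1.

**Theorem 4.1.** *For $\delta<1/2$, every δ-PAC algorithm satisfies $\mathbb E_\theta[\tau]\ge2T^\star_\theta\,\mathrm{kl}(1-\delta,\delta)$, where*

$$
T^\star_\theta=\inf_{w\in\tilde\Lambda}\max_{a\ne a^\star}\frac{\sigma^2_{a,a^\star}(w)}{\Delta(a)^2}.
$$

## 5. Lower Bound Approximation

Let $v=(v_i)_{i\in[N]}$ consist of one probability vector per agent, and put $w(v)_{e,a_e}=\prod_{i\in\mathcal S_e}v_{i,a_i}$. VPJ's MF characteristic time is

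$$
T^{\rm MF}_\theta=\inf_v\frac{V_{a^\star}(w(v))}{\Delta_{\min}^2}.
$$

**Lemma 5.1.** *For each $b\in\mathcal A$, the infimum $H=\inf_vV_b(w(v))$ is finite, attained, and independent of $b$. Hence $T^{\rm MF}_\theta=H/\Delta_{\min}^2$. Every minimizer satisfies $w(v)_j\ge1/H$ for all $j$; in particular $H\ge1$.*

The proof is in App. A.2. We fix one minimizer $v^b$ for each $b$. It is an optimal MF allocation for every instance whose best action is $b$.

## 6. The MF-TaS Algorithm

We describe the *printed* algorithm, from VPJ's §6, together with the *repaired* one.

### 6.1. Parameter estimation

Let $\hat\theta_{t,j}$ be the empirical mean of $j$ after $t$ rounds (zero if $j$ has no samples), and let $\hat\theta_t(a)=\sum_e\hat\theta_{t,e,a_e}$. Let $\hat a_t$ maximize $\hat\theta_t(a)$, and put

$$
\hat\Delta_t=\min_{a\ne\hat a_t}\big(\hat\theta_t(\hat a_t)-\hat\theta_t(a)\big).
$$

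Throughout, ties are broken in any way that does not depend on δ.

### 6.2. Sampling Rule

**Forced exploration.** Fix a set $\mathcal A_0$ of $m$ global actions that together contain every group action. Let $f(t)=\max\{1,\lceil\sqrt{t/m}\,\rceil\}$. Round $t+1$ is *forced* if $N_{t,j}<f(t)$ for some $j$. Both versions then play an element of $\mathcal A_0$ containing such a $j$. All other rounds are *free*.

**Tracking.** In a free round $t+1$, let $v=v^{\hat a_t}$.

- *Printed:* agent $i$ plays an action $k$ maximizing $tv_{i,k}-N_{t,i,k}$, where $N_{t,i,k}$ counts its earlier plays of $k$.
- *Repaired:* the agents draw their actions independently, agent $i$ from $v_i$.

Remark B.1 gives a deterministic repair with the same guarantees.

### 6.3. Stopping Rule

Both versions stop at $\tau=\inf\{t\ge1:Z_t\ge\beta(\delta,t)\}$, where

$$
Z_t=\frac{t\hat\Delta_t^2}{H}=\frac{t}{T^{\rm MF}_{\hat\theta_t}}\quad\text{(printed)},\qquad
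Z_t=\frac{\hat\Delta_t^2}{V_{\hat a_t}(N_t)}\quad\text{(repaired)}.
$$

Both statistics are VPJ's. The first appears in their §6.3, and the second is the one analyzed in their App. D.

We allow any threshold such that, for some $t_0$,

$$
\beta(\delta,t)\le\ell(\delta)+g(t)\qquad\text{for all }\delta\in(0,1),\ t\ge t_0, \tag{3}
$$

where $g(t)=o(t)$ and $0<\ell(\delta)\to\infty$ as $\delta\to0$. VPJ's condition (25b) is the case $\ell(\delta)=\log(1/\delta)$, $g(t)=\log(c_2t)$. The explicit threshold

$$
\beta_0(\delta,t)=2\log\frac{2K^Nt^{2\rho+2}}{\delta}
$$

satisfies (3) with $\ell(\delta)=2\log(1/\delta)$.

### 6.4. Decision Rule

Both versions return $\hat a_\tau$, which VPJ compute by variable elimination. One further pass of variable elimination computes $V_{\hat a_t}(N_t)$, since it too is the maximum of a sum of group terms.

### 6.5. Sample complexity guarantees

**Theorem 6.1.** *Consider any factor graph and any threshold satisfying (3).*

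*(i) For every θ, both versions of MF-TaS satisfy $\mathbb E_\theta[\tau]<\infty$ and the two bounds (1).*

*(ii) If $\beta\ge\beta_0$, the repaired version is δ-PAC.*

*In particular, with $\beta=\beta_0$ the repaired version is δ-PAC and, for every θ,*

$$
\mathbb P_\theta\Big(\limsup_{\delta\to0}\frac{\tau}{\log(1/\delta)}\le2T^{\rm MF}_\theta\Big)=1,\qquad
\limsup_{\delta\to0}\frac{\mathbb E_\theta[\tau]}{\log(1/\delta)}\le2T^{\rm MF}_\theta.
$$

The proof is in App. B. Part (i) contains VPJ's two bounds for their algorithm, their thresholds and their constant. The last display matches Theorem 4.1 with $T^{\rm MF}_\theta$ in place of $T^\star_\theta$, which is the guarantee MF-TaS was designed to achieve.

**Proposition 6.2.** *(i) If $N=\rho=1$ and $K=2$, then δ-PAC algorithms satisfy, for every θ,*

$$
\liminf_{\delta\to0}\frac{\mathbb E_\theta[\tau]}{\log(1/\delta)}\ge2T^{\rm MF}_\theta.
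$$

*(ii) If $N=2$, $\rho=1$ and $K=3$, then δ-PAC algorithms using the printed sampling rule satisfy, for every θ and whatever their tie-breaking, stopping and decision rules,*

$$
\liminf_{\delta\to0}\frac{\mathbb E_\theta[\tau]}{\log^2(1/\delta)}>0.
$$

The proof is in App. C. Part (ii) also locates the gap in VPJ's App. D.1, where convergence of the group frequencies is inferred from convergence of each agent's frequencies.

## 7. Conclusions

The MF allocation takes finitely many values, and the variance $V_b$ is monotone and homogeneous. These two facts reduce the analysis of MF-TaS to a linear lower bound on its stopping statistic. We chose $\beta_0$ for the brevity of its proof, and its lower-order terms are conservative. Theorem 6.1(i) applies unchanged to any sharper threshold.

## A. Lower Bound Proofs

### A.1. Proof of Theorem 4.1

Assume $\mathbb E_\theta[\tau]<\infty$ and let $n_j=\mathbb E_\theta[N_{\tau,j}]$. View each round as ρ pulls of an $\tilde A$-armed Gaussian bandit. Lemma 1 of Kaufmann et al. (2016) states that, for two instances θ and μ, an almost surely finite stopping time τ, and an event $E$ determined at time τ,

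$$
\tfrac12\sum_jn_j(\theta_j-\mu_j)^2\ge\mathrm{kl}\big(\mathbb P_\theta(E),\mathbb P_\mu(E)\big).
$$

Fix $a\ne a^\star$. Taking $E=\{\hat a_\tau=a^\star\}$ gives

$$
\tfrac12\sum_jn_j(\theta_j-\mu_j)^2\ge\mathrm{kl}(1-\delta,\delta)\qquad\text{whenever }\mu(a)\ge\mu(a^\star), \tag{4}
$$

because instances with a unique best action other than $a^\star$ are dense in this half-space.

Consider the $j$ contained in exactly one of $a$ and $a^\star$. Each has $n_j>0$ by (4), since moving $\theta_j$ alone can reach the half-space. Let $s=\sigma^2_{a,a^\star}(n)$. Move each such $\theta_j$ by $\Delta(a)/(sn_j)$, upward if $a$ contains $j$ and downward otherwise. The resulting μ has $\mu(a)=\mu(a^\star)$, so (4) reads $\Delta(a)^2/(2s)\ge\mathrm{kl}(1-\delta,\delta)$. This holds for every $a\ne a^\star$, and $n/\mathbb E_\theta[\tau]\in\tilde\Lambda$, which proves the theorem. □

### A.2. Proof of Lemma 5.1

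The function $v\mapsto V_b(w(v))$ is lower semicontinuous on a compact set and finite at the uniform allocation, so it has a finite minimum. Relabeling each agent's actions shows that the minimum does not depend on $b$. Every $j$ occurs in $\sigma^2_{a,b}$ for some $a\ne b$, so $1/w(v)_j\le V_b(w(v))$. □

## B. Asymptotic Sample Complexity Upper Bound

*Proof of Theorem 6.1.* Fix θ and $\varepsilon\in(0,1/4)$. Write $T=T^{\rm MF}_\theta$ and $w=w(v^{a^\star})$.

We draw all randomness in advance, independently. Each group action has an i.i.d. sequence of rewards, revealed in order. Each $b\in\mathcal A$ has an i.i.d. sequence $Y^b_1,Y^b_2,\dots$ with law $\bigotimes_iv^b_i$, and the repaired version plays $Y^{\hat a_t}_{t+1}$ in a free round $t+1$. Sampling continues forever, so one run serves every δ.

**1) One deviation bound.** Let $\xi_t(a)=\hat\theta_t(a^\star)-\hat\theta_t(a)-\Delta(a)$. For $t\ge1$ and $x>0$,

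$$
\mathbb P_\theta\Big(\exists a\ne a^\star:\ \xi_t(a)^2\ge x\,\sigma^2_{a,a^\star}(N_t)\Big)\le K^Nt^{2\rho}e^{-x/2}. \tag{5}
$$

Indeed, $\sigma^2_{a,a^\star}(N_t)$ involves at most $2\rho$ counts, which all lie in $\{1,\dots,t\}$ when it is finite. Fix deterministic values $n_j$ for these counts, and form the expression for $\xi_t(a)$ from the first $n_j$ rewards of each sequence. The result is a centered Gaussian with variance $\sigma^2_{a,a^\star}(n)$. Its square is at least $x$ times its variance with probability at most $e^{-x/2}$. A union bound over $a$ and $n$ gives (5).

**2) Correctness.** Suppose that $\beta\ge\beta_0$ and that the repaired version stops at $t$ with $\hat a_t=b\ne a^\star$. Then $-\xi_t(b)\ge\hat\Delta_t\ge0$, so

$$
\xi_t(b)^2\ge\hat\Delta_t^2\ge\beta_0(\delta,t)\,V_b(N_t)\ge\beta_0(\delta,t)\,\sigma^2_{b,a^\star}(N_t).
$$

By (5), this has probability at most $\delta/(2t^2)$. Summing over $t$ bounds the error probability by δ. Part (ii) thus follows once part (i) shows that τ is finite.

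**3) Forced exploration.** Each forced round among the first $t$ raises some count from a value below $f(t)$. There are therefore at most $\tilde Af(t)=O(\sqrt t)$ such rounds. For all $t$ beyond a deterministic constant, some round $s+1$ with $t/2\le s<t$ must then be free, and

$$
\min_jN_{t,j}\ge f(s)\ge\sqrt{t/(2m)}. \tag{6}
$$

**4) The last bad time.** Let $M_{t,j}\sim\mathrm{Bin}(t,w_j)$ count the $s\le t$ for which $Y^{a^\star}_s$ contains $j$. Call $t\ge1$ *good* if

$$
\max_a|\xi_t(a)|\le\varepsilon\Delta_{\min}\qquad\text{and}\qquad M_{t,j}\ge(1-\varepsilon)tw_j+\tilde Af(t)\ \text{ for all }j,
$$

and *bad* otherwise.

Let $t$ be large. By (6), $\sigma^2_{a,a^\star}(N_t)\le2\rho\sqrt{2m/t}$. By (5), the first condition therefore fails with probability at most $K^Nt^{2\rho}e^{-c\sqrt t}$, for a constant $c>0$. Also $\tilde Af(t)\le\varepsilon tw_j/2$, so by Hoeffding's inequality the second fails with probability at most $\sum_je^{-t\varepsilon^2w_j^2/2}$.

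Let $L$ be one plus the last bad time, with $L=1$ if there is none. Then $L$ does not depend on δ, and

$$
\mathbb E_\theta[L]\le1+\sum_{t\ge1}t\,\mathbb P_\theta(t\text{ is bad})<\infty.
$$

For $t\ge L$, the first condition gives

$$
\hat a_t=a^\star,\qquad\hat\Delta_t\ge(1-\varepsilon)\Delta_{\min}. \tag{7}
$$

**5) A pathwise inequality.** We claim that both versions satisfy

$$
TZ_t\ge(1-3\varepsilon)t-HL\qquad\text{for all }t\ge1. \tag{8}
$$

We may assume that the right side is positive, so that $t>L$. For the printed version, (7) gives $TZ_t\ge(1-\varepsilon)^2t$, which suffices.

For the repaired version, (7) shows that every free round $s>L$ plays $Y^{a^\star}_s$. Discarding the first $L$ rounds and the forced ones,

$$
N_{t,j}\ge M_{t,j}-L-\tilde Af(t)\ge(1-\varepsilon)tw_j-L. \tag{9}
$$

Since $Hw_j\ge1$, it follows that $N_t\ge\big((1-\varepsilon)t-HL\big)w$. Now (2), (7) and $V_{a^\star}(w)=H$ yield

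$$
TZ_t\ge(1-\varepsilon)^2\big((1-\varepsilon)t-HL\big)\ge(1-3\varepsilon)t-HL.
$$

**6) Both bounds.** Choose a deterministic $t_\varepsilon\ge\max\{t_0,1\}$ such that $Tg(t)\le\varepsilon t$ for $t\ge t_\varepsilon$. By (3) and (8), $Z_t\ge\beta(\delta,t)$ whenever $t\ge t_\varepsilon$ and $(1-4\varepsilon)t\ge T\ell(\delta)+HL$. Hence, simultaneously for all δ,

$$
\tau\le\frac{T\ell(\delta)+HL}{1-4\varepsilon}+t_\varepsilon+1.
$$

In particular $\mathbb E_\theta[\tau]<\infty$. Divide by $\ell(\delta)$ and let $\delta\to0$, either pathwise or after taking expectations. Both upper limits are at most $T/(1-4\varepsilon)$. Letting $\varepsilon\to0$ along a sequence proves (1). □

**Remark B.1 (a deterministic repair).** The theorem also holds if the repaired version applies the D-tracking rule of Garivier & Kaufmann (2016) to global actions, at the price of a search over $\mathcal A$. Let $\pi^b_a=\prod_iv^b_{i,a_i}$, and let $N_{t,a}$ count the plays of $a$. A free round $t+1$ now maximizes $t\pi^{\hat a_t}_a-N_{t,a}$.

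These deficits sum to zero, so the selected one is nonnegative. Considering the last free round after $L$ in which $a$ was played, if any, gives

$$
N_{t,a}\le t\pi_a^{a^\star}+1+L+\tilde Af(t).
$$

Summing over the $a$ that do not contain $j$ gives $N_{t,j}\ge tw_j-K^N(1+L+\tilde Af(t))$. The final bound in (9) therefore holds with $K^NL+C$ in place of $L$, for a deterministic $C\ge0$. Steps 5 and 6 go through with this replacement.

## C. Sampling Rule Analysis

*Proof of Proposition 6.2.* In case (i), $T^\star_\theta=T^{\rm MF}_\theta=4/\Delta_{\min}^2$. Apply Theorem 4.1 and $\mathrm{kl}(1-\delta,\delta)\sim\log(1/\delta)$.

For (ii), label each agent's actions $0,1,2$ so that $a^\star=(0,0)$. We show that the agents nearly always play 0 in the same rounds.

**1) The allocation.** Put $p_i=v_{i,0}$, $p=\sqrt{p_1p_2}$ and $q=(1-p)/2$. Comparing $a^\star$ with the pair of least likely nonzero actions gives

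$$
V_{a^\star}(w(v))\ge\frac1{p_1p_2}+\frac4{(1-p_1)(1-p_2)}\ge\frac1{p^2}+\frac1{q^2}.
$$

For finite values, equality throughout requires $v_1=v_2=(p,q,q)$. The last expression is minimized only at $p=2^{1/3}q$, and there this allocation does give equality, because $p>q$. It is thus the unique minimizer. The number

$$
\gamma=p-q=\frac{2^{1/3}-1}{2^{1/3}+2}
$$

is irrational.

**2) A potential.** Take $L$ from App. B with $\varepsilon=1/5$. Call round $t+1$ *regular* if it is free and $t\ge L$. Call it *split* if exactly one agent plays 0. At most $L+9f(t)$ of the first $t$ rounds are irregular. After $t$ rounds, set

$$
x_i=N_{t,i,0},\qquad y_i=\min\{N_{t,i,1},N_{t,i,2}\},\qquad u_i=\big(|N_{t,i,1}-N_{t,i,2}|-1\big)^+,
$$

and $\Phi=|x_1-x_2|+2u_1+2u_2$. Initially $\Phi=0$, and each round raises Φ by at most 5.

In a regular round, agent $i$ plays 0 if $x_i-y_i<\gamma t$. If $x_i-y_i>\gamma t$, it plays a least used nonzero action. Equality is impossible, since γ is irrational. Hence no $u_i$ increases, and a regular round that is not split does not raise Φ.

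Now consider a regular split round in which agent $i$ plays 0 and agent $k$ does not.

- If $u_k>0$, then $u_k$ drops by one, while $|x_1-x_2|$ rises by at most one.
- If $u_k=0$, then $y_k=\lfloor(t-x_k)/2\rfloor$. The increasing function $h(x)=x-\lfloor(t-x)/2\rfloor$ satisfies
$$
h(x_i)\le x_i-y_i<\gamma t<x_k-y_k=h(x_k).
$$
So $x_i<x_k$, and $|x_1-x_2|$ drops by one.

In both cases Φ drops by at least one. Since $\Phi\ge0$, at most $6(L+9f(t))$ of the first $t$ rounds are split, counting the irregular ones.

**3) The change of measure.** The action $a=(0,1)$ is played only in split rounds. Assume $\mathbb E_\theta[\tau]<\infty$ and $\delta<1/2$. Apply (4) with only the mean of $a$ raised, by $\Delta(a)$. Using $f(t)\le1+\sqrt t$ and Jensen's inequality,

$$
\frac{2\,\mathrm{kl}(1-\delta,\delta)}{\Delta(a)^2}\le\mathbb E_\theta[N_{\tau,a}]\le6\,\mathbb E_\theta[L]+54\Big(1+\sqrt{\mathbb E_\theta[\tau]}\Big).
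$$

As $\mathbb E_\theta[L]$ is finite and independent of δ, the claim follows. □
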